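# Zero Gap and Existence of Solutions in Generalized Second Order Symmetric Duality under Second Order F-Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized second order symmetric dual multiobjective programs with a $C^2$ kernel, support functions and polyhedral cone constraints. We show that the second order F-convexity assumptions used for weak duality, when imposed on the whole space, already give strong duality. For a fixed positive weight, the weighted optimal values agree as soon as one program is feasible. If both are feasible and the support functions are those of polytopes, the programs with that weight have properly efficient solutions with the same objective vector. No optimal solution is assumed to exist, and no constraint qualification, nonsingularity, linear independence or third derivative condition is needed. Arbitrary compact convex sets and closed convex cones are allowed if each partial Hessian is nonsingular at some point. Under conditions weaker than nonsingularity at the solution, we also determine which weakly efficient primal values are attained by the dual with the same weight.

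*Mathematics Subject Classification:* 90C29, 90C46.

*Key words and phrases:* Multiobjective programming, Second order symmetric duality, Second order F-convexity, Existence of solutions.

## 1. Introduction

Symmetric duality began with the quadratic programs of Dorn [8] and Cottle [5]. For these programs, as for linear ones, feasibility of both problems guarantees that both have solutions and that the optimal values agree. Attainment rests on the theorem of Frank and Wolfe [9]. The nonlinear theorem of Dantzig, Eisenberg and Cottle [6] is of a different kind, since it starts from an optimal solution at which a Hessian is definite. Bazaraa and Goode [3] introduced cone constraints and also treated strongly convex-concave kernels.

Second order duals are due to Mangasarian [15] and Mond [16], and Bector and Chandra [4] gave a second order symmetric pair of Mond–Weir type. Mond and Schechter [17] brought support functions into symmetric duality, and Yang et al. [20] used them in multiobjective second order programs.

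Kim, Lee and Lee [13] combined the Wolfe and Mond–Weir models in one generalized pair. Their main result [13, Theorem 3.2] starts from an efficient primal solution satisfying four conditions: a Hessian is nonsingular, a constraint vector is nonzero, certain gradients are linearly independent, and a matrix of third derivatives is definite. It asserts that some dual feasible point has the same objective vector, and that this point is properly efficient under the second order F-convexity assumptions of weak duality.

Later papers treat cone constraints [2, 11, 14] and other mixed models [1], repair inconsistent hypotheses [12], or remove a single hypothesis [7]. To our knowledge, the strong duality theorems in this line all start from an optimal solution and assume nondegeneracy there. Separately, Zălinescu [21] showed that many notions of second order generalized convexity have simple intrinsic descriptions.

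In this paper we prove that second order F-convexity on the whole space gives a duality theorem of the linear programming kind. With polyhedral cones and a fixed weight, there is no gap unless both programs are infeasible. If both are feasible and the support functions are polyhedral, they have properly efficient solutions with equal objective vectors (Theorem 3.2). In this case all four conditions of [13], and the existence of an efficient solution, are no longer assumed. Two facts are responsible. First, a second order F-convex function that is bounded below is coercive modulo a subspace, after subtraction of a multiplier term. Second, for a finite convex-concave kernel, this subspace produces only affine constraints. A constraint qualification therefore holds automatically.

Unlike the first assertion of [13, Theorem 3.2], our duality theorems use the convexity assumptions throughout. Under those assumptions the hypotheses of [13] have to be replaced, because its Hessian and third derivative conditions together exclude its conclusion (Proposition 3.1). Theorem 3.3 gives a necessary and sufficient replacement for a prescribed solution, valid in particular when the Hessian there is nonsingular. We give each objective its own support multiplier. The results hold for the exact pair of [13] when the support functions do not depend on the objective, and Section 4.1 describes what happens otherwise.

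Section 2 contains the definitions and the two lemmas just described. Section 3 states the programs and proves weak, strong and converse duality. Section 4 treats special cases and gives examples showing the limits of the results.

## 2. Preliminaries

For a cone $P$, put $P^*=\{a: a^Tx\ge0\text{ for all }x\in P\}$. For a nonempty compact convex set $B$, put $s(x|B)=\max_{b\in B}b^Tx$. We write $e=(1,\dots,1)^T\in\mathbb R^k$ and
$$\Lambda=\{\lambda\in\mathbb R^k:\lambda_i>0\text{ for all }i,\ \lambda^Te=1\}.$$

**Definition 2.1.** A feasible point of a vector minimization problem is *weakly efficient* if no feasible point is strictly better in every objective. It is *efficient* if no feasible point is at least as good in every objective and strictly better in one. An efficient point is *properly efficient* if there is $M>0$ such that each feasible gain in one objective is at most $M$ times the accompanying loss in some other objective.

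A minimizer of a weighted sum with weight in $\Lambda$ is properly efficient [10, Theorem 1]. Maximization problems are treated in the same way.

**Definition 2.2.** Let $P\subset\mathbb R^n$ be a closed convex cone, and let $X=P$ or $X=\mathbb R^n$. A function $\theta\in C^2(\mathbb R^n)$ is *second order F-convex relative to $(X,P)$* if, for every $x\in X$ and $u\in\mathbb R^n$, there is a sublinear function $F_{x,u}:\mathbb R^n\to\mathbb R$ with
$$\theta(x)-\theta(u)\ge F_{x,u}\big(\nabla\theta(u)+\nabla^2\theta(u)r\big)-\tfrac12r^T\nabla^2\theta(u)r\qquad(r\in\mathbb R^n),\tag{1}$$
$$F_{x,u}(a)+a^Tu\ge0\qquad(a\in P^*).\tag{2}$$

For $X=\mathbb R^n$ and $P=\mathbb R^n_+$, these are assumptions (i) and (iii) of [13, Theorem 3.1]. They imply
$$\theta(x)\ge\theta(u)-a^Tu-\tfrac12r^T\nabla^2\theta(u)r\quad\text{if }x\in X\text{ and }a=\nabla\theta(u)+\nabla^2\theta(u)r\in P^*.\tag{3}$$

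**Definition 2.3.** A function is *coercive modulo a subspace $L$* if it is invariant under translations by $L$ and its restriction to $L^\perp$ has bounded sublevel sets.

We use two results from convex analysis.

**(A)** [19, Theorem 31.1] Let $\varphi_1,\varphi_2$ be proper convex functions. Suppose that $\operatorname{ri}\operatorname{dom}\varphi_1$ meets $\operatorname{ri}\operatorname{dom}\varphi_2$, or that $\varphi_2$ is polyhedral and $\operatorname{ri}\operatorname{dom}\varphi_1$ meets $\operatorname{dom}\varphi_2$. Then, for some $\xi$,
$$\inf(\varphi_1+\varphi_2)=\inf_x\,[\varphi_1(x)-\xi^Tx]+\inf_x\,[\varphi_2(x)+\xi^Tx].$$
In particular, if $\inf_x[\varphi_1(x)+s(x|B)]$ is finite, it equals $\inf_x[\varphi_1(x)+b^Tx]$ for some $b\in B$.

**(B)** [19, Theorem 27.3] A finite convex function attains its infimum on a nonempty closed convex set if the two have no common direction of recession. If the set is polyhedral, it suffices that the function be constant in every common direction of recession.

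Part (a) of the next lemma is an elementary observation of the kind made in [21]. Part (b) is the main point.

**Lemma 2.1.** *Let $\theta$ be second order F-convex relative to $(X,P)$.*

(a) *The function $\theta$ is convex.*

(b) *If $\theta$ is bounded below on $P$, there is $\nu\in P^*$ such that $\theta(x)-\nu^Tx$ is coercive modulo a subspace $L$.*

(c) *In case* (b), *$\theta$ attains its infimum on $P$ if $P$ is polyhedral or $L=\{0\}$.*

*Proof.* (a) Put $H=\nabla^2\theta(u)$, take $x=0$, and replace $r$ by $tr$ in (1), where $t>0$. By sublinearity,
$$\tfrac12t^2r^THr\ge tF_{0,u}(Hr)-F_{0,u}(-\nabla\theta(u))+\theta(u)-\theta(0).$$
Dividing by $t^2$ and letting $t\to\infty$ gives $r^THr\ge0$.

(b) Let $\mu=\inf_P\theta$. Apply (A) to $\theta$ and the indicator function of $P$. This gives $\nu\in P^*$ such that
$$\rho(x)=\theta(x)-\nu^Tx-\mu$$
has infimum $0$ on $\mathbb R^n$. Taking $a=\nu$ in (3) and the infimum over $x\in P$, we obtain
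$$\nabla\rho(u)+\nabla^2\rho(u)r=0\quad\Longrightarrow\quad\rho(u)\le\tfrac12r^T\nabla^2\rho(u)r.\tag{4}$$

Let $L$ be the subspace of directions in which $\rho$ is constant. The gradient of $\rho$ and the range of its Hessian lie in $L^\perp$, so the restriction of $\rho$ to $L^\perp$ also satisfies (4). We may therefore assume $L=\{0\}$. The recession cone $\Gamma$ of $\rho$ is then closed, convex and pointed. We must show that $\Gamma=\{0\}$.

Suppose otherwise, and choose $\zeta$ with $\zeta^Td<0$ for all $d\in\Gamma\setminus\{0\}$. The closed convex sets $\{x:\rho(x)\le c,\ \zeta^Tx\ge t\}$ have no direction of recession, so they are compact. Hence
$$\psi(t)=\min\{\rho(x):\zeta^Tx=t\}$$
is attained for every real $t$, and $\psi(t)\to\infty$ as $t\to\infty$. The function $\psi$ is finite and convex, hence continuous, and its infimum is $0$. Moving along a direction in $\Gamma$ shows that it is nondecreasing. Thus $\{t:\psi(t)>0\}=(t_0,\infty)$ for some $t_0\in[-\infty,\infty)$.

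We claim that $\sqrt\psi$ is concave on $(t_0,\infty)$. If not, it falls strictly below its chord $\ell$ somewhere in an interval $[t_1,t_2]\subset(t_0,\infty)$. For small $\varepsilon>0$, the function
$$\sqrt{\psi(t)}-\ell(t)-\varepsilon(t-t_1)(t-t_2)$$
vanishes at both ends and has a negative minimum at an interior point $t_*$. So there is a quadratic polynomial $q$ with $q''>0$ such that $q\le\sqrt\psi$ near $t_*$ and $q(t_*)=\sqrt{\psi(t_*)}>0$.

Let $u$ attain $\psi(t_*)$. Then $\rho(x)\ge q(\zeta^Tx)^2$ near $u$, with equality at $u$. With $q$ and its derivatives evaluated at $t_*$, this gives
$$\nabla\rho(u)=2qq'\zeta,\qquad H:=\nabla^2\rho(u)\succeq2\big((q')^2+qq''\big)\zeta\zeta^T.$$
The last coefficient is positive, so $\ker H\subset\zeta^\perp$ and $\zeta$ lies in the range of $H$. Choose $r$ with $Hr=-\nabla\rho(u)$, and put $\sigma=\zeta^Tr$. Then
$$\rho(u)-\tfrac12r^THr=\rho(u)+\nabla\rho(u)^Tr+\tfrac12r^THr\ge(q+q'\sigma)^2+qq''\sigma^2>0.$$
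This contradicts (4) and proves the claim.

If $t_0=-\infty$, then $\sqrt\psi$ is positive and concave on $\mathbb R$, hence constant. This is impossible because $\psi(t)\to\infty$.

If $t_0$ is finite, let $x_0$ attain $\psi(t_0)=0$, and choose $d\in\Gamma$ with $\zeta^Td=-1$. For $0\le t\le1$ we have $\rho(x_0+td)=0$, while the claim gives
$$\rho(x_0-td)\ge\psi(t_0+t)\ge t^2\psi(t_0+1).$$
Since $\psi(t_0+1)>0$, this contradicts twice differentiability at $x_0$. (Compare [18], where quadratic growth of a $C^2$ function forces smoothness of its set of minimizers.) Hence $\Gamma=\{0\}$.

(c) Let $d\in P$ be a direction of recession of $\theta$. Then $\rho(td)+t\nu^Td$ is bounded above for $t\ge0$, and both terms are nonnegative. Therefore $\nu^Td=0$ and $d\in L$, so $\theta$ is constant in the direction $d$. Now apply (B). ∎

**Lemma 2.2.** *Let $\Phi:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be continuous, convex in $x$ and concave in $y$, and put*
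$$E(x,\eta)=\sup_{y\in\mathbb R^m}[\Phi(x,y)-\eta^Ty].$$
*Suppose that $\eta_0^Ty-\Phi(x_0,y)$ is coercive modulo a subspace $L$. Then every $\Phi(x,\cdot)$ is affine on all lines with direction in $L$. Moreover, $E$ is a proper convex function and $(x_0,\eta_0)\in\operatorname{ri}\operatorname{dom}E$. If $L=\{0\}$, this point is interior to $\operatorname{dom}E$.*

*Proof.* For $d\in L$, the limit
$$a_d(x)=\lim_{t\to\infty}\Phi(x,y+td)/t\in[-\infty,\infty)$$
exists and is independent of $y$, by concavity [19, Theorem 8.5]. It satisfies the convexity inequality in $x$, and $a_d(x_0)=\eta_0^Td$. Since $2a_d(x_0)\le a_d(x)+a_d(2x_0-x)$, it is finite everywhere.

Concavity in $y$ gives $a_d+a_{-d}\le0$. A convex function bounded above on $\mathbb R^n$ is constant, and this one vanishes at $x_0$. Hence $a_d=-a_{-d}$, and $a_d$ is affine. The concave function $t\mapsto\Phi(x,y+td)$ now has equal slopes at $\pm\infty$, so
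$$\Phi(x,y+td)=\Phi(x,y)+ta_d(x).$$

It follows that $\operatorname{dom}E$ lies in the affine set
$$M=\{(x,\eta):a_d(x)=\eta^Td\text{ for all }d\in L\},$$
which contains $(x_0,\eta_0)$. For $(x,\eta)\in M$, the supremum defining $E$ may be taken over $L^\perp$.

By coercivity, there is $R>0$ such that
$$\Phi(x,y)-\eta^Ty<\Phi(x,0)\qquad(y\in L^\perp,\ \|y\|=R)$$
holds at $(x,\eta)=(x_0,\eta_0)$. By continuity and compactness, it holds for all nearby $(x,\eta)$. For these, concavity confines the supremum over $L^\perp$ to the ball of radius $R$, so it is finite. Thus $\operatorname{dom}E$ contains a neighbourhood of $(x_0,\eta_0)$ in $M$, and $M$ is the whole space if $L=\{0\}$. Finally, $E$ is a supremum of finite convex functions, so it is convex and never equals $-\infty$. ∎

## 3. Generalized Second Order Symmetric Duality

The data are as follows.

(i) The kernel $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^k$ is of class $C^2$.

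(ii) The sets $B_i\subset\mathbb R^n$ and $C_i\subset\mathbb R^m$, $i=1,\dots,k$, are nonempty, compact and convex.

(iii) The index sets $A,A'$ partition $\{1,\dots,n\}$, and $I,J$ partition $\{1,\dots,m\}$. Empty parts are allowed.

(iv) The cones $P=P_A\times P_{A'}\subset\mathbb R^n$ and $Q=Q_I\times Q_J\subset\mathbb R^m$ are convex and polyhedral. The set $X$ is $P$ or $\mathbb R^n$, and $Y$ is $Q$ or $\mathbb R^m$.

For $w=(w^1,\dots,w^k)$ put $w^\lambda=\sum_i\lambda_iw^i$, and define $z^\lambda$ likewise. Put $B_\lambda=\sum_i\lambda_iB_i$, $C_\lambda=\sum_i\lambda_iC_i$, and
$$g=\nabla_y(\lambda^Tf)(x,y)-w^\lambda+\nabla_{yy}(\lambda^Tf)(x,y)p,$$
$$h=\nabla_x(\lambda^Tf)(u,v)+z^\lambda+\nabla_{xx}(\lambda^Tf)(u,v)r.$$

**(SP)** Minimize $K(x,y,\lambda,w,p)$, where
$$K_i=f_i(x,y)+s(x|B_i)-y^Tw^i-y_I^Tg_I-\tfrac12p^T\nabla_{yy}(\lambda^Tf)(x,y)p,$$
subject to
$$-g\in Q^*,\quad y_J^Tg_J\ge0,\quad x\in X,\quad w^i\in C_i,\quad\lambda\in\Lambda.$$

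**(SD)** Maximize $G(u,v,\lambda,z,r)$, where
$$G_i=f_i(u,v)-s(v|C_i)+u^Tz^i-u_A^Th_A-\tfrac12r^T\nabla_{xx}(\lambda^Tf)(u,v)r,$$
subject to
$$h\in P^*,\quad u_{A'}^Th_{A'}\le0,\quad v\in Y,\quad z^i\in B_i,\quad\lambda\in\Lambda.$$

The pair (GMP), (GMD) of [13] is obtained by taking $P=\mathbb R^n_+$, $Q=\mathbb R^m_+$, $X=\mathbb R^n$, $Y=\mathbb R^m$, and requiring $w^1=\dots=w^k$ and $z^1=\dots=z^k$.

We write $(\mathrm{SP}_\lambda)$ and $(\mathrm{SD}_\lambda)$ for the programs with $\lambda$ fixed. Their weighted optimal values are
$$\alpha=\inf\lambda^TK,\qquad\beta=\sup\lambda^TG,$$
with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. A *joint solution* is a pair of feasible points $(x,v,\lambda,w,0)$ and $(x,v,\lambda,z,0)$ with the same objective vector.

Our convexity assumption is the following, where $\phi=\lambda^Tf$.

**$(\mathrm F_\lambda)$** For all $v\in\mathbb R^m$ and $b\in B_\lambda$, the function $x\mapsto\phi(x,v)+b^Tx$ is second order F-convex relative to $(X,P)$. For all $x\in\mathbb R^n$ and $c\in C_\lambda$, the function $y\mapsto c^Ty-\phi(x,y)$ is second order F-convex relative to $(Y,Q)$.

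If the corresponding assumptions hold for each objective with common sublinear functionals, as in [13], then $(\mathrm F_\lambda)$ holds for every $\lambda\in\Lambda$ by sublinearity. By Lemma 2.1(a), $(\mathrm F_\lambda)$ makes $\phi$ convex-concave on the whole space.

Two further conditions are used only for attainment.

**$(\mathrm R_x)$** $B_\lambda$ is a polytope, or $\nabla_{xx}\phi$ is nonsingular at some point of $\mathbb R^n\times\mathbb R^m$.

**$(\mathrm R_y)$** $C_\lambda$ is a polytope, or $\nabla_{yy}\phi$ is nonsingular at some point of $\mathbb R^n\times\mathbb R^m$.

The points mentioned here need not be feasible.

Replace $f$ by $\tilde f(y,x)=-f(x,y)$, and interchange $(P,X,B_i,A,A')$ with $(Q,Y,C_i,I,J)$. This exchanges the two programs up to the sign of the objectives, preserves $(\mathrm F_\lambda)$, and exchanges $(\mathrm R_x)$ with $(\mathrm R_y)$. All appeals to symmetry below refer to this operation.

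Weak duality follows by the usual argument, as in [13].

**Theorem 3.1. (Weak Duality)** *Assume $(\mathrm F_\lambda)$. Every feasible point of $(\mathrm{SP}_\lambda)$ satisfies*
$$\lambda^TK(x,y,\lambda,w,p)\ge\phi(x,v)+s(x|B_\lambda)-v^Tw^\lambda\qquad\text{for all }v\in Y,\tag{5}$$
*and every feasible point of $(\mathrm{SD}_\lambda)$ satisfies*
$$\lambda^TG(u,v,\lambda,z,r)\le\phi(x,v)+x^Tz^\lambda-s(v|C_\lambda)\qquad\text{for all }x\in X.\tag{6}$$
*Consequently $\alpha\ge\beta$.*

*Proof.* Apply (3) to $\theta(x)=\phi(x,v)+x^Tz^\lambda$ with $a=h$, and use $u^Th\le u_A^Th_A$. This gives (6), and (5) follows by symmetry. The last assertion follows from $x^Tz^\lambda\le s(x|B_\lambda)$ and $v^Tw^\lambda\le s(v|C_\lambda)$. ∎

Put
$$\Phi(x,y)=\phi(x,y)+s(x|B_\lambda),\qquad D(v)=\inf_{x\in P}\Phi(x,v).$$

**Lemma 3.1.** *Assume $(\mathrm F_\lambda)$. Each $v\in Y$ with $D(v)>-\infty$ belongs to a feasible point $(u,v,\lambda,z,0)$ at which $\lambda^TG=D(v)-s(v|C_\lambda)$. Moreover,*
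$$\beta=\sup_{v\in Y}[D(v)-s(v|C_\lambda)],\qquad\alpha=\inf_{x\in X}\sup_{y\in Q}[\Phi(x,y)-s(y|C_\lambda)].\tag{7}$$

*Proof.* By (A), there are $z^i\in B_i$ with $D(v)=\inf_{x\in P}[\phi(x,v)+x^Tz^\lambda]$. By Lemma 2.1(c), some $u\in P$ attains this infimum. With $r=0$, the optimality conditions are $h\in P^*$ and $u^Th=0$. Since $P$ is a product, both $u_A^Th_A$ and $u_{A'}^Th_{A'}$ are nonnegative, so both vanish. The point is therefore feasible and has the stated value.

Together with (6), this proves the formula for $\beta$. The formula for $\alpha$ follows by symmetry. ∎

We now prove the main result.

**Theorem 3.2. (Strong Duality)** *Let $\lambda\in\Lambda$ satisfy $(\mathrm F_\lambda)$, and suppose that at least one of $(\mathrm{SP}_\lambda)$ and $(\mathrm{SD}_\lambda)$ is feasible.*

(a) *We have $\alpha=\beta$. This value is finite if and only if both programs are feasible.*

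(b) *If the value is finite, then $\beta$ is attained under $(\mathrm R_y)$, and $\alpha$ is attained under $(\mathrm R_x)$.*

(c) *If $(\bar x,\bar y,\lambda,\bar w,\bar p)$ attains $\alpha$ and $(\bar u,\bar v,\lambda,\bar z,\bar r)$ attains $\beta$, then $(\bar x,\bar v,\lambda,\bar w,0)$ and $(\bar x,\bar v,\lambda,\bar z,0)$ form a joint solution. These points are properly efficient for $(\mathrm{SP}_\lambda)$ and $(\mathrm{SD}_\lambda)$, and their objective vector $V$ is given by*
$$V_i=f_i(\bar x,\bar v)+s(\bar x|B_i)-s(\bar v|C_i).\tag{8}$$

*In particular, if all $B_i$ and $C_i$ are polytopes, feasibility of both programs implies the existence of a properly efficient joint solution.*

*Proof.* Write $B=B_\lambda$ and $C=C_\lambda$.

*Step 1. If $\alpha$ is finite and $(\mathrm R_y)$ holds, then $\beta=\alpha$, and $\beta$ is attained at a point with $\bar v\in Q$.*

Take a primal feasible point, with first component $x_0$, and put $c_0=w^\lambda$. By (5), the function $c_0^Ty-\phi(x_0,y)$ is bounded below on $Q$. Lemma 2.1(b) gives $\nu_0\in Q^*$ such that, with $\eta_0=c_0-\nu_0$, the function $\eta_0^Ty-\Phi(x_0,y)$ is coercive modulo a subspace $L$.

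Define $E$ as in Lemma 2.2, and let $S=X\times(C-Q^*)$. That lemma gives
$$(x_0,\eta_0)\in S\cap\operatorname{ri}\operatorname{dom}E.$$
If $C$ is a polytope, then $S$ is polyhedral. Otherwise the semidefinite matrix $\nabla_{yy}\phi$ is nonsingular somewhere, so the first assertion of Lemma 2.2 forces $L=\{0\}$. Then $(x_0,\eta_0)$ is interior to $\operatorname{dom}E$, and this interior meets $\operatorname{ri}S$. In both cases, (A) applies to $E$ and the indicator function of $S$.

For $\eta\in C-Q^*$ and $y\in Q$ we have $\eta^Ty\le s(y|C)$. Hence (7) gives $\inf_SE\ge\alpha$. Writing the vector supplied by (A) as $(\xi,-\bar v)$, we obtain
$$\big[E(x,\eta)-\xi^Tx+\bar v^T\eta\big]+\big[\xi^Tx'-\bar v^T(c-\nu)\big]\ge\alpha$$
for all $(x,\eta)$ and all $x'\in X$, $c\in C$, $\nu\in Q^*$.

Take $x=x'\in X$ and $\eta=\nabla_y\phi(x,\bar v)$. By concavity, $E(x,\eta)+\bar v^T\eta=\Phi(x,\bar v)$. Thus
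$$\Phi(x,\bar v)-\bar v^Tc+\bar v^T\nu\ge\alpha\qquad(x\in X,\ c\in C,\ \nu\in Q^*).$$
Scaling $\nu$ shows that $\bar v\in Q^{**}=Q\subset Y$. Taking $\nu=0$ and using $P\subset X$ gives $D(\bar v)-s(\bar v|C)\ge\alpha$. Lemma 3.1 and Theorem 3.1 complete this step.

*Step 2. Proof of* (a) *and* (b).

By symmetry, we may assume that the primal is feasible. If $\alpha=-\infty$, weak duality gives $\beta=-\infty$. Suppose that $\alpha$ is finite.

The constraints and weighted objectives involve $w$ and $z$ only through $w^\lambda$ and $z^\lambda$. They therefore form a pair with $k=1$ and data $(\phi,B,C)$. For nonempty compact convex sets $B'\subset B$ and $C'\subset C$, let $\alpha(B',C')$ and $\beta(B',C')$ be the values of the pair with data $(\phi,B',C')$. Each such pair inherits the convexity assumption. Step 1 applies to it if $C'$ is a singleton and its primal value is finite. The symmetric statement applies if $B'$ is a singleton and its dual value is finite.

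Let $c_0=w^\lambda$ at some primal feasible point. Then $\alpha\le\alpha(B,\{c_0\})<\infty$, so Step 1 shows that $\beta(B,\{c_0\})$ is finite. By (7), the concave function $D$ is finite somewhere on $Y$. Hence $-\infty<\beta\le\alpha$.

Apply (A) to $-D$, extended by $+\infty$ outside $Y$, and to $s(\cdot|C)$. We obtain $c_1\in C$ with
$$\beta=\sup_{v\in Y}[D(v)-c_1^Tv]=\beta(B,\{c_1\}).$$
Let $b_1=z^\lambda$ at some dual feasible point. The dual constraints do not involve $C$, so
$$-\infty<\beta(\{b_1\},\{c_1\})\le\beta(B,\{c_1\})<\infty.$$
By the symmetric form of Step 1, the primal with data $(\phi,\{b_1\},\{c_1\})$ is feasible. The primal constraints do not involve $B$, so $\alpha\le\alpha(B,\{c_1\})<\infty$. A last application of Step 1 gives
$$\alpha\le\alpha(B,\{c_1\})=\beta(B,\{c_1\})=\beta.$$
Thus $\alpha=\beta$. The primal is feasible exactly when $\alpha<\infty$, and the dual exactly when $\beta>-\infty$. This proves (a). Part (b) is Step 1 together with its symmetric form.

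*Step 3. Proof of* (c).

By (5) and (6),
$$\alpha\ge\phi(\bar x,\bar v)+s(\bar x|B)-\bar v^T\bar w^\lambda\ge\phi(\bar x,\bar v)+\bar x^T\bar z^\lambda-s(\bar v|C)\ge\beta.\tag{9}$$
By (a), equality holds throughout. Since every $\lambda_i$ is positive,
$$\bar x^T\bar z^i=s(\bar x|B_i),\qquad\bar v^T\bar w^i=s(\bar v|C_i)\qquad(i=1,\dots,k).\tag{10}$$

By (6) and (9), $\bar x$ minimizes $\phi(x,\bar v)+x^T\bar z^\lambda$ over $X$. Let $h$ be the gradient of this function at $\bar x$. If $X=\mathbb R^n$, then $h=0$. If $X=P$, we argue as in Lemma 3.1. In both cases,
$$h\in P^*,\qquad\bar x_A^Th_A=\bar x_{A'}^Th_{A'}=0.$$
So $(\bar x,\bar v,\lambda,\bar z,0)$ is dual feasible, and by (10) its objective vector is $V$. By symmetry, $(\bar x,\bar v,\lambda,\bar w,0)$ is primal feasible with objective vector $V$. Since $\lambda^TV=\alpha=\beta$, both points optimize a positively weighted sum and are properly efficient. ∎

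Next we consider a prescribed solution of (SP), in which the weight is one of the variables. This is the setting of [13, Theorem 3.2].

**Theorem 3.3. (Strong Duality at a Prescribed Solution)** *Let $(\bar x,\bar y,\bar\lambda,\bar w,\bar p)$ be weakly efficient for* (SP), *with objective vector $\bar K$. Put $H=\nabla_{yy}(\bar\lambda^Tf)(\bar x,\bar y)$, and assume that*

(i) *$(\mathrm F_\lambda)$ holds for all $\lambda\in\Lambda$ near $\bar\lambda$;*

(ii) *$(\mathrm R_y)$ holds for $\bar\lambda$;*

(iii) *the pairwise differences of the vectors $\nabla_yf_i(\bar x,\bar y)-\bar w^i$ lie in the range of $H$.*

*Then the following are equivalent.*

(a) *The given point minimizes $\bar\lambda^TK$ in $(\mathrm{SP}_{\bar\lambda})$.*

(b) *Some feasible point of $(\mathrm{SD}_{\bar\lambda})$ has objective vector $\bar K$.*

(c) *$(\mathrm{SD}_{\bar\lambda})$ has a properly efficient solution $(\bar x,\bar v,\bar\lambda,\bar z,0)$ with objective vector $\bar K$.*

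*If $H$ is nonsingular, then* (ii) *and* (iii) *hold automatically. If also $\bar p=0$, one can take $\bar v=\bar y$ in* (c).

*Proof.* Clearly (c) implies (b), and (b) implies (a) by Theorem 3.1. Assume (a). Theorem 3.2 gives a properly efficient dual point $(\bar x,\bar v,\bar\lambda,\bar z,0)$, with $\bar v\in Q$ by Step 1. It satisfies (10), its objective vector $V$ is given by (8), and $\bar\lambda^TV=\bar\lambda^T\bar K$. We show that $V=\bar K$.

For $\lambda\in\Lambda$ near $\bar\lambda$, the matrix $H_\lambda=\nabla_{yy}(\lambda^Tf)(\bar x,\bar y)$ is negative semidefinite. If $d\in\ker H$, the affine function $\lambda\mapsto d^TH_\lambda d$ is nonpositive near $\bar\lambda$ and zero at $\bar\lambda$. It therefore vanishes, and $H_\lambda d=0$. Thus $H_\lambda$ maps $W=\operatorname{range}H$ into itself, and it is invertible on $W$ for $\lambda$ near $\bar\lambda$.

Let $\bar g$ be the value of $g$ at the given point, and consider the equation
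$$H_\lambda p=\bar g-\sum_i\lambda_i\big(\nabla_yf_i(\bar x,\bar y)-\bar w^i\big).$$
Its right side equals $H\bar p$ at $\bar\lambda$ and stays in $W$ by (iii). So it has a solution $p(\lambda)\in W$ that depends smoothly on $\lambda$, and $p(\bar\lambda)-\bar p\in\ker H$.

The point $(\bar x,\bar y,\lambda,\bar w,p(\lambda))$ has $g=\bar g$ and is feasible. Its objective vector is $\bar K+\tau(\lambda)e$, where
$$\tau(\lambda)=\tfrac12\bar p^TH\bar p-\tfrac12p(\lambda)^TH_\lambda p(\lambda),\qquad\tau(\bar\lambda)=0.$$
Weak efficiency gives $\tau\ge0$. Since $\tau$ is smooth, $\tau(\lambda)=o(\|\lambda-\bar\lambda\|)$.

Apply (5) to this point, with weight $\lambda$ and $v=\bar v$. By (10), we get $\lambda^T\bar K+\tau(\lambda)\ge\lambda^TV$, that is,
$$(\lambda-\bar\lambda)^T(\bar K-V)\ge-\tau(\lambda).$$
Since $\lambda-\bar\lambda$ can have any direction orthogonal to $e$, the vector $\bar K-V$ is a multiple of $e$. It is orthogonal to $\bar\lambda$, so it is zero.

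Finally, let $H$ be nonsingular and $\bar p=0$. The concave function
$$\gamma(y)=(\bar\lambda^Tf)(\bar x,y)-y^T\bar w^{\bar\lambda}-y^T\bar g$$
has a nondegenerate critical point at $\bar y$, which is therefore its only maximizer. From $\bar v^T\bar g\le0$, equality in (9), and $\bar y_J^T\bar g_J\ge0$, we obtain
$$\gamma(\bar v)\ge\bar\lambda^T\bar K-s(\bar x|B_{\bar\lambda})\ge\gamma(\bar y).$$
Hence $\bar v=\bar y$. ∎

**Theorem 3.4. (Converse Duality)** *Let $(\bar u,\bar v,\bar\lambda,\bar z,\bar r)$ be weakly efficient for* (SD), *with objective vector $\bar G$. Assume $(\mathrm F_\lambda)$ for all $\lambda\in\Lambda$ near $\bar\lambda$, and $(\mathrm R_x)$ for $\bar\lambda$. Assume also that the pairwise differences of the vectors $\nabla_xf_i(\bar u,\bar v)+\bar z^i$ lie in the range of $\nabla_{xx}(\bar\lambda^Tf)(\bar u,\bar v)$.*

*Then $(\mathrm{SP}_{\bar\lambda})$ attains the vector $\bar G$ if and only if the given point maximizes $\bar\lambda^TG$ in $(\mathrm{SD}_{\bar\lambda})$. In that case, $\bar G$ is attained at a properly efficient solution $(\bar x,\bar v,\bar\lambda,\bar w,0)$ of $(\mathrm{SP}_{\bar\lambda})$.*

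*Proof.* Apply Theorem 3.3 after the symmetry described above. ∎

The next proposition shows that the hypotheses of [13] cannot take the place of condition (a) in Theorem 3.3. Its two matrix assumptions are (i) and (iv) of [13, Theorem 3.2].

**Proposition 3.1.** *Let $f$ be of class $C^3$, and let $(\bar x,\bar y,\lambda,\bar w,\bar p)$ be feasible for* (SP). *Suppose that $\nabla_{yy}\phi(\bar x,\bar y)$ is nonsingular and that $\frac{\partial}{\partial y_i}\nabla_{yy}\phi(\bar x,\bar y)$ is definite for some $i\in I$. Then $\lambda^TK$ can be decreased by an arbitrarily small feasible change of $(y,p)$.*

*Proof.* Let $d$ be the $i$th coordinate vector, and let $\bar g$ be the value of $g$ at the given point. For small $t$, put $y(t)=\bar y+td$ and $H(t)=\nabla_{yy}\phi(\bar x,y(t))$, and define $p(t)$ by
$$H(t)p(t)=\bar g+\bar w^\lambda-\nabla_y\phi(\bar x,y(t)).$$
Neither $g$ nor $y_J$ changes, so these points are feasible. Differentiation gives $H'p+Hp'=-Hd$. Hence
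$$\frac{d}{dt}\lambda^TK=-p^THd-p^THp'-\tfrac12p^TH'p=\tfrac12p^TH'p.$$
The matrix $H'(t)$ is definite near $0$. Also $p(t)\ne0$ for small $t\ne0$, because either $p(0)\ne0$ or $p'(0)=-d$. So $\lambda^TK$ is strictly monotone near $t=0$. ∎

**Remark 3.1.** The change above keeps $w$ fixed, so the proposition also applies to (GMP). The proof of [13, Theorem 3.1] gives $\lambda^TK\ge\lambda^TG$ for feasible points with the same weight. Under the hypotheses of that theorem, a point satisfying (i) and (iv) of [13, Theorem 3.2] therefore never has the same objective vector as a dual feasible point with its weight.

## 4. Special Cases

### 4.1. Symmetric Duality with Common Multipliers

**Theorem 4.1.** *Suppose that $B_1=\dots=B_k$ and $C_1=\dots=C_k$. Then Theorems 3.1–3.4 remain true when $w^1=\dots=w^k$ and $z^1=\dots=z^k$ are added to the constraints. In particular, they hold for* (GMP) *and* (GMD).

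*Proof.* Replacing every $w^i$ by $w^\lambda$, and every $z^i$ by $z^\lambda$, preserves feasibility and the weighted objectives. The added constraints therefore affect neither $\alpha$ and $\beta$ nor their attainment. Theorem 3.2(c) keeps the multipliers of the given optimizers. In the proof of Theorem 3.3, weak efficiency is tested only against points with the same $\bar w$. Theorem 3.4 follows by symmetry. ∎

For unequal sets, common multipliers create a further obstruction. Suppose that $B_0=\bigcap_iB_i$ and $C_0=\bigcap_iC_i$ are nonempty. Let $K^0,G^0$ be the objectives of the pair obtained from (GMP), (GMD) by replacing all the sets with $B_0,C_0$, and assume $(\mathrm F_\lambda)$ for this modified pair. Then (GMP) and (GMD) attain a common objective vector with weight $\lambda$ if and only if the modified pair has a joint solution satisfying
$$s(x|B_i)=s(x|B_0),\qquad s(v|C_i)=s(v|C_0)\qquad(i=1,\dots,k).\tag{11}$$
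Indeed, the constraints are unchanged, and $K_i\ge K_i^0$ and $G_i\le G_i^0$. So $K=G$ forces (11) and weighted optimality in the modified pair, and Theorem 3.2(c) applies. The converse is immediate.

For example, take $n=m=1$, $f_1=f_2=(x-2)^2-y^2$, $B_2=[0,1]$ and $B_1=C_1=C_2=\{0\}$. The functionals $a\mapsto a(2-b/2-u)$ and $a\mapsto-ay$ verify $(\mathrm F_\lambda)$. Every joint solution of the modified pair has $x=2$, which violates (11). With separate multipliers both programs are feasible, and Theorem 3.2 gives a joint solution.

### 4.2. Mond–Weir and Wolfe Type Symmetric Duality over Cones

The choice $I=A=\emptyset$ gives a Mond–Weir type pair, and $J=A'=\emptyset$ gives a Wolfe type pair. In these cases the product form of the cones is no restriction. The following theorem covers both, as well as the mixed pairs.

**Theorem 4.2.** *Allow $P=P_A\times P_{A'}$ and $Q=Q_I\times Q_J$ to be arbitrary closed convex cones. Assume $(\mathrm F_\lambda)$, and suppose that each of $\nabla_{xx}\phi$ and $\nabla_{yy}\phi$ is nonsingular at some point. If $(\mathrm{SP}_\lambda)$ and $(\mathrm{SD}_\lambda)$ are both feasible, or if one has a finite weighted optimal value, then they have a properly efficient joint solution.*

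*Proof.* Polyhedrality of the cones was used only in applying Lemma 2.1(c), and in applying (A) in Step 1. By Lemma 2.2 and its symmetric form, every subspace $L$ arising there is now $\{0\}$. In that case neither application needs polyhedrality, so the proof of Theorem 3.2 applies. ∎

### 4.3. Remarks and Examples

If $X=P$ and $Y=Q$, every convex-concave quadratic $\phi$ satisfies $(\mathrm F_\lambda)$, with $F_{x,u}(a)=a^T(x-u)$ and its analogue in $y$. Thus Theorem 3.2 contains the classical existence of joint solutions for feasible linear and quadratic symmetric pairs [5]. The first example is nonquadratic and lies in the setting of [13].

**Example 1.** Let $n=m=3$ and $k=2$. Put $\xi=x_1-x_2$, $\eta=y_1-y_2$ and $\omega(t)=t\arctan t$, and define
$$f_1=\xi\eta-4\xi+\omega(x_3)-\omega(y_3),\qquad f_2=\xi\eta-4\eta+\omega(x_3)-\omega(y_3).$$
Let every $B_i$ and $C_i$ be the segment with endpoints $\pm(1,-1,0)$. We have $\omega\ge0$, $\omega''>0$ and
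$$\omega(t)-t\omega'(t)+\tfrac12t^2\omega''(t)=-\frac{t^4}{(1+t^2)^2}\le0.$$

Put $\hat x=(\max\{\xi,0\},\max\{-\xi,0\},0)\in\mathbb R^3_+$. For $\theta(x)=\phi(x,v)+b^Tx$, the second order Taylor polynomial at any $u$, evaluated at $\hat x$, is therefore at most $\theta(x)$. Since $\nabla^2\theta\succeq0$, the functional $F_{x,u}(a)=a^T(\hat x-u)$ satisfies (1) and (2). The same argument works in $y$, so $(\mathrm F_\lambda)$ holds for every $\lambda$.

Both partial Hessians are singular everywhere, so no theorem assuming nonsingularity applies, whereas Theorem 4.1 does. For $\lambda=(\frac12,\frac12)$, a joint solution is given by
$$\bar x=(3,0,0),\qquad\bar v=(1,0,0),\qquad\bar w^i=\bar z^i=(1,-1,0).$$
Its objective vector is $(-7,1)$.

In the remaining examples $J=A'=\emptyset$. Unless stated otherwise, $P=X=\mathbb R^n$, $Q=Y=\mathbb R^m$, and all $B_i$ and $C_i$ are $\{0\}$.

**Example 2.** The assumptions used for attainment cannot be omitted, even for $k=1$.

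(a) Let $f=x+y_1+xy_2$, and let $C_1$ be the unit disc. Then $(\mathrm F_\lambda)$ holds but $(\mathrm R_y)$ fails. Primal feasibility means $w=(1,x)\in C_1$, so $x=0$ and $\alpha=0$. Dual feasibility means $v_2=-1$, and then $G=v_1-\sqrt{1+v_1^2}$. Its supremum $0$ is not attained.

(b) Let $f=x+y_1+xy_2-y_3$ and $Q=Y=\{y:y_3\ge\sqrt{y_1^2+y_2^2}\}$. Only polyhedrality of the cone fails. Again $x=0$ and $\alpha=0$, while every dual feasible point has $v_2=-1$ and $G=v_1-v_3<0$.

(c) Let $f=x+yx^2$ and $Q=Y=\mathbb R_+$. The convexity assumption holds for $v\in Y$, but not for all real $v$. Here $\alpha=0$, while dual feasible points have $v>0$ and $G=-1/(4v)$. So the assumption is needed on the whole space.

(d) Let $f=\exp(-x)-y^2$. This kernel is convex-concave, both Hessians are nonsingular, and both programs are feasible. On the primal feasible set, $K=\exp(-x)$ has no minimum. So ordinary convexity cannot replace $(\mathrm F_\lambda)$.

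**Example 3.** These two pairs concern Theorem 3.3.

(a) Let $f_i=(x-i)^2-y^2$ for $i=1,2$. Feasibility means $p=-y$, and then $K_i=(x-i)^2$. Every feasible point with $1\le x\le2$ is efficient, but condition (a) holds only when $x=\lambda_1+2\lambda_2$. So efficiency does not imply (a). When (a) holds, the dual solution has $\bar v=0$ whatever $\bar y$ is, so $\bar y$ cannot always be retained.

(b) Let $f_0=x(y_1-1)$ and
$$f=(f_0+xy_1,\ \ f_0+xy_2+y_1,\ \ f_0-xy_1-xy_2-y_1).$$
Hypotheses (i) and (ii) hold. With $a=\lambda_1-\lambda_3>-1$ and $b=\lambda_2-\lambda_3$, the primal constraints are $(1+a)x+b=0$ and $bx=0$. They force $x=b=0$, and then $K=(0,y_1,-y_1)$. So the point with $x=0$, $y=p=0$ and equal weights is efficient, satisfies (a), and has objective vector $0$.

With equal weights, dual feasibility means $v_1=1$, and then
$$G=(u,\ uv_2+1,\ -u-uv_2-1)\ne0.$$
Thus hypothesis (iii) cannot be omitted when the primal objective vector is prescribed, although Theorem 3.2 still provides a joint solution.

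## References

1. R. P. Agarwal, I. Ahmad, S. K. Gupta and N. Kailey, Generalized second-order mixed symmetric duality in nondifferentiable mathematical programming, *Abstr. Appl. Anal.*, **2011**, Article ID 103597.

2. I. Ahmad and Z. Husain, On multiobjective second order symmetric duality with cone constraints, *European J. Oper. Res.*, **204** (2010), 402-409.

3. M. S. Bazaraa and J. J. Goode, On symmetric duality in nonlinear programming, *Oper. Res.*, **21** (1973), 1-9.

4. C. R. Bector and S. Chandra, Second order symmetric and self dual programs, *Opsearch*, **23** (1986), 89-95.

5. R. W. Cottle, Symmetric dual quadratic programs, *Quart. Appl. Math.*, **21** (1963), 237-243.

6. G. B. Dantzig, E. Eisenberg and R. W. Cottle, Symmetric dual nonlinear programs, *Pacific J. Math.*, **15** (1965), 809-812.

7. I. P. Debnath, S. K. Gupta and I. Ahmad, A note on strong duality theorem for a multiobjective higher order nondifferentiable symmetric dual programs, *Opsearch*, **53** (2016), 151-156.

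8. W. S. Dorn, A symmetric dual theorem for quadratic programs, *J. Oper. Res. Soc. Japan*, **2** (1960), 93-97.

9. M. Frank and P. Wolfe, An algorithm for quadratic programming, *Naval Res. Logist. Quart.*, **3** (1956), 95-110.

10. A. M. Geoffrion, Proper efficiency and the theory of vector maximization, *J. Math. Anal. Appl.*, **22** (1968), 618-630.

11. T. R. Gulati, S. K. Gupta and I. Ahmad, Second-order symmetric duality with cone constraints, *J. Comput. Appl. Math.*, **220** (2008), 347-354.

12. Z. Husain and I. Ahmad, Note on Mond–Weir type nondifferentiable second order symmetric duality, *Optim. Lett.*, **2** (2008), 599-604.

13. D. S. Kim, H. J. Lee and Y. J. Lee, Generalized second order symmetric duality in nondifferentiable multiobjective programming, *Taiwanese J. Math.*, **11** (2007), 745-764.

14. D. S. Kim, Y. J. Lee and H. J. Lee, Nondifferentiable multiobjective second order symmetric duality with cone constraints, *Taiwanese J. Math.*, **12** (2008), 1943-1964.

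15. O. L. Mangasarian, Second and higher order duality in nonlinear programming, *J. Math. Anal. Appl.*, **51** (1975), 607-620.

16. B. Mond, Second order duality for nonlinear programs, *Opsearch*, **11** (1974), 90-99.

17. B. Mond and M. Schechter, Nondifferentiable symmetric duality, *Bull. Austral. Math. Soc.*, **53** (1996), 177-188.

18. Q. Rebjock and N. Boumal, Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions, arXiv:2303.00096.

19. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

20. X. M. Yang, X. Q. Yang, K. L. Teo and S. H. Hou, Second order symmetric duality in non-differentiable multiobjective programming with F-convexity, *European J. Oper. Res.*, **164** (2005), 406-416.

21. C. Zălinescu, On second-order generalized convexity, *J. Optim. Theory Appl.*, **168** (2016), 802-829.
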